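# A Corrected Maximum Principle, with a Short Proof, for Combined Fractional Operators with Real-Valued Analytic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ndaïrou and Torres stated a Pontryagin maximum principle for a convex combination of left and right Caputo derivatives with a general analytic kernel. We show that the statement is false as printed, and we give a short proof of a corrected one. It covers orders $0<\alpha<1$, real-valued kernels, every weight of the combination, and $L^2$ controls with values in measurably varying closed intervals. Optimality is taken among continuous states, and a cost multiplier is allowed. We also assume bounds on the state derivatives of the data, which are automatic for a bounded optimal control. The proof uses neither a Gronwall inequality nor the differentiation of trajectories. Sufficient conditions for recovering the originally claimed conclusion are given.

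**Keywords:** general analytic kernels; combined Caputo derivative; Pontryagin maximum principle; Ekeland's variational principle

**MSC:** 26A33; 49K15

## 1. Introduction

Many operators of fractional calculus are convolutions with a power of time multiplied by an analytic function of another power. Fernandez, Özarslan and Baleanu [1] built a common theory for them. Independently, Malinowska and Torres [2] had proposed averaging the left and right Caputo derivatives with weights $\gamma$ and $1-\gamma$. Ndaïrou and Torres [3] joined the two constructions in an optimal control problem. Their main result [3, Theorem 2] asserts that every optimal pair, within a class of absolutely continuous states, satisfies a maximum principle with Hamiltonian $L+\lambda f$.

That assertion cannot be proved at its printed strength, because it is false (Examples 1–3 below). The argument in [3] assumes that the perturbed state equation and the adjoint problem have solutions, and it infers maximality from a first-order condition. We prove a corrected theorem, which differs from the printed one as follows.

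1. The competing states are continuous, and not necessarily absolutely continuous (see Example 1).
2. The Hamiltonian is $\lambda_0L+\lambda f$ with $\lambda_0\in\{0,1\}$ (see Example 2).
3. For $\gamma=0$, we do not claim that the one-sided derivative of $\lambda$ having weight zero exists (see Example 3).
4. Near the optimal pair, $f_x$ is bounded, as in [3], and $L_x$ is dominated by a function in $L^r$ for some $r>1$. Some integrability of $L_x$ is indispensable (see Example 3).

We take $0<\alpha<1$, since the definitions involve $\Gamma(0)$ at the two extreme orders. We consider only real-valued kernels, since the state and the dynamics are real. The constraint is read as a constraint on the values of the control, as the pointwise optimality condition requires. The corrected theorem needs neither the condition $|\alpha+\beta|\ge1$ nor the small Lipschitz constant used in [3].

For one-sided operators, maximum principles are available for Caputo systems [5] and singular Volterra equations [6,7], and a weak version for analytic kernels is stated in [4]. These works rely on the control determining the state. For $0<\gamma<1$ this fails in general, since the linear equation accepts data at both endpoints [12]. We know of no proof for the combined operator other than the one proposed in [3].

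Our simplification is to penalize the state equation, so that state and control vary independently. The Gronwall inequality and the results on continuity and differentiability of trajectories in [3] are then unnecessary, and the adjoint function comes from the gradient of the penalty. We need only one right inverse of a linear operator, which is explicit when $\gamma\in\{0,1\}$.

The ingredients are classical. Penalization of the dynamics goes back to Balakrishnan [9], and maximum principles for equations that are not well posed appear, for instance, in [10]. The variational principle and the metric on controls are Ekeland's [8]. Penalties of our form, together with diffuse variations, are used by Li and Yong [11]; see also [6,7]. The linear lemma combines the Hilbert space method of [13] with power barriers like those of [12].

Section 2 fixes the notation and lists the results we quote. Section 3 constructs the right inverse (Lemma 4). Section 4 contains the maximum principle (Theorem 1), its comparison with the printed conclusion (Proposition 1 and Corollary 1), and the counterexamples. Section 5 concludes.

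## 2. Preliminaries

Fix $0<\alpha<1$, $\beta>0$, $\gamma\in[0,1]$ and $T=b-a>0$. Function spaces are taken over $(a,b)$ unless otherwise indicated, and $\langle\cdot,\cdot\rangle$ denotes the integral pairing.

**Definition 1** (See [1]). Let $A(z)=\sum a_nz^n$ and $\bar A(z)=\sum\bar a_nz^n$ have real coefficients and radii of convergence greater than $T^\beta$. Suppose that, as formal series,
$$\Big(\sum a_n\Gamma(\beta n+\alpha)z^n\Big)\Big(\sum\bar a_n\Gamma(\beta n+1-\alpha)z^n\Big)=1 .$$
Put $\ell(t)=t^{\alpha-1}A(t^\beta)$, $k(t)=t^{-\alpha}\bar A(t^\beta)$ and
$$I_+g(t)=\int_a^t\ell(t-s)g(s)\,ds,\qquad I_-g(t)=\int_t^b\ell(s-t)g(s)\,ds .$$
The operators $\bar I_\pm$ are defined in the same way with $k$ in place of $\ell$.

The value $\beta=0$ gives pure powers, which are already covered by constant $A$ and $\bar A$. We have $\bar a_0\ne0$, and we assume $\bar a_0>0$. This loses nothing, because the signs of $k$, $\ell$, $f$ and $\lambda$ can be reversed together.

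Termwise integration gives $\int_0^tk(t-s)\ell(s)\,ds=1$. By Fubini's theorem, for $g\in L^1$ and $h\in L^\infty$,
$$\bar I_+I_+g=I_+\bar I_+g=\int_a^tg,\qquad \bar I_-I_-g=I_-\bar I_-g=\int_t^bg,\qquad \langle\bar I_\pm g,h\rangle=\langle g,\bar I_\mp h\rangle. \tag{1}$$
In particular, $\bar I_\pm$ are injective on $L^1$.

**Definition 2** (Cf. [3]). The combined Caputo derivative of $x\in C[a,b]$ is the distribution on $(a,b)$ given by
$$Dx=\frac{d}{dt}\Big[\gamma\,\bar I_+\big(x-x(a)\big)-(1-\gamma)\,\bar I_-\big(x-x(b)\big)\Big].$$
The space $L^{\alpha,\beta}$ consists of the $\lambda\in L^1$ for which $\bar I_+\lambda$ and $\bar I_-\lambda$ have absolutely continuous representatives on $[a,b]$.

For absolutely continuous $x$, Fubini's theorem gives
$$Dx=\gamma\bar I_+x'-(1-\gamma)\bar I_-x'. \tag{2}$$

We extend $k$ to $\mathbb R$ so that it vanishes for $t\le0$ and for large $t$, with $k'$ locally Lipschitz on $(0,\infty)$. If $k$ is positive and nonincreasing on $(0,T]$, we keep it nonincreasing on $(0,\infty)$. Write $\check k(t)=k(-t)$. Then
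$$|k^{(j)}(t)|\le Ct^{-\alpha-j}\quad(j=0,1,2,\ \text{a.e. }t>0),\qquad -k'(t)\sim\alpha\bar a_0t^{-1-\alpha}\quad(t\downarrow0). \tag{3}$$

**Lemma 1** (Ekeland [8]). *Let $\Phi\ge0$ be continuous on a complete metric space, and let $\Phi(o)\le\delta^2$ with $\delta>0$. There is a point $w_\delta$ with $d(w_\delta,o)\le\delta$ such that $\Phi(w)\ge\Phi(w_\delta)-\delta\,d(w,w_\delta)$ for all $w$.*

Besides textbook functional analysis, we quote two facts.

- **Lévy–Khintchine** [14]. If $n\ge0$ and $\int\min(1,|s|)n(s)\,ds<\infty$, then $\exp\big(-\int(1-e^{-i\xi s})n(s)\,ds\big)$ is the Fourier transform of a probability measure.
- **Mikhlin** [15]. If $M\in C^1(\mathbb R\setminus\{0\})$ and $|M(\xi)|+|\xi M'(\xi)|$ is bounded, then $M$ is a Fourier multiplier on $L^s(\mathbb R)$ for $1<s<\infty$. This is not needed for Theorem 1.

## 3. Fundamental Properties

The aim of this section is Lemma 4. Lemmas 2 and 3 are needed only when $0<\gamma<1$.

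Let $\nu(s)=-\gamma k'(s)$ for $s>0$ and $\nu(s)=-(1-\gamma)k'(-s)$ for $s<0$. Denote its positive and negative parts by $\nu^\pm$, and set
$$Py=y+\int_{\mathbb R}\big(y-y(\cdot-s)\big)\nu^+(s)\,ds,\qquad B_0y=y+\int_{\mathbb R}\big(y-y(\cdot-s)\big)\nu^-(s)\,ds .$$
Both operators are convolutions with compactly supported distributions. By (3), $\nu^-$ vanishes near $0$, so $B_0$ is bounded on every $L^p(\mathbb R)$. Integration by parts gives
$$Py-B_0y=\big((\gamma k-(1-\gamma)\check k)*y\big)' \tag{4}$$
for test functions, and hence for distributions.

The symbol of $P$ is $1+m$, where $m(\xi)=\int(1-e^{-i\xi s})\nu^+(s)\,ds$. Splitting the integral at $|s|=1/|\xi|$ and using (3), we get
$$|m(\xi)|\le C|\xi|^\alpha,\qquad \operatorname{Re}m\ge0,\qquad 1+\operatorname{Re}m(\xi)\ge c(1+|\xi|)^\alpha. \tag{5}$$
Thus $\langle Py,z\rangle$ is a bounded coercive form on $V=H^{\alpha/2}(\mathbb R)$.

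For a bounded open interval $Q$, let $V_Q$ consist of the elements of $V$ that vanish off $Q$. By dilation and mollification, each such element is a limit of test functions on $Q$, which are nonnegative if the element is.

**Lemma 2** (Comparison). *Let $y\in V$ and $c\ge0$. If $y\le c$ off $Q$ and $Py\le c$ on $Q$, then $y\le c$ a.e.*

*Proof.* The function $z=(y-c)^+$ belongs to $V_Q$, so $\langle Py,z\rangle\le c\int z$. Wherever $z(t)>0$, we have $y(t)=z(t)+c$ and $y(t)-y(t-s)\ge z(t)-z(t-s)$. Therefore
$$\langle Py,z\rangle\ge\langle Pz,z\rangle+c\int z .$$
This holds first with $\nu^+$ truncated to $|s|>\varepsilon$, and then in the limit by dominated convergence of the symbols. Coercivity gives $z=0$. ∎

**Lemma 3** (Barriers). *Let $0<\gamma<1$, and let $w_\theta(t)$ equal $(t-a)^\theta$ for $t>a$ and $0$ otherwise. There are $c_0>0$ and $\theta_0\in(0,\alpha/2]$ such that*
$$Pw_\theta(t)\ge c_0(t-a)^{\theta-\alpha}\qquad\text{for }|\theta|\le\theta_0,\quad 0<t-a\le\theta_0 .$$
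*The reflected statement holds at $b$.*

*Proof.* With $\tau=t-a$,
$$\tau^{\alpha-\theta}Pw_\theta(t)=\tau^\alpha+\int_{\mathbb R}\big(1-(1-\sigma)^\theta\mathbf 1_{\sigma<1}\big)\,\tau^{1+\alpha}\nu^+(\tau\sigma)\,d\sigma .$$
By (3), $\tau^{1+\alpha}\nu^+(\tau\sigma)\le C|\sigma|^{-1-\alpha}$. As $(\tau,\theta)\to(0,0)$, dominated convergence gives the limit $\gamma\alpha\bar a_0\int_1^\infty\sigma^{-1-\alpha}d\sigma=\gamma\bar a_0>0$. At $b$ the limit is $(1-\gamma)\bar a_0$. ∎

**Lemma 4** (Right inverse). *Let $2\le p<\infty$ and $p>1/\alpha$. There are bounded linear operators $B:L^p\to L^p$ and $G:L^p\to C[a,b]$ such that*
$$(D+B)Gg=g,\qquad (Gg)(a)=0\qquad\text{for all }g\in L^p .$$
*As an operator on $L^p$, $G$ is compact.*

*Proof.* Compactness follows from the other assertions. Indeed, $G$ maps a weakly null sequence to a uniformly bounded sequence that tends to zero pointwise.

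Let $q=p/(p-1)$, so that $\ell\in L^q(0,T)$. For $\gamma=1$, take $B=0$ and $G=I_+$. For $\gamma=0$, take $B=0$ and $Gg=I_-g-(I_-g)(a)$. Both choices work by (1).

Now let $0<\gamma<1$. Extend functions on $(a,b)$ by zero, and let $By$ be the restriction of $B_0y$ to $(a,b)$. By the Lax–Milgram theorem, there is a unique $Gg\in V_{(a,b)}$ with $PGg=g$ on $(a,b)$. In view of (4), it suffices to show that $\|Gg\|_\infty\le C\|g\|_p$ and that $Gg$ is continuous on $\mathbb R$.

*The bound.* By Lévy–Khintchine and (5), $e^{-\tau m}$ is the Fourier transform of a probability density $\pi_\tau\le C(1+\tau^{-1/\alpha})$. Since $\|\pi_\tau\|_q\le\|\pi_\tau\|_\infty^{1/p}$ and $\alpha p>1$, the nonnegative function $E=\int_0^\infty e^{-\tau}\pi_\tau\,d\tau$ lies in $L^q(\mathbb R)$. Its transform is $1/(1+m)$, so $E*|g|\in V$ and $P(E*|g|)=|g|$. Lemma 2, applied to $\pm Gg-E*|g|$, gives
$$|Gg|\le E*|g|\le\|E\|_q\|g\|_p .$$

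*Continuity.* By this bound and density, we may assume $g\in C^1[a,b]$. Put $\theta=\theta_0$ and $w=\min(w_\theta,\theta^\theta)$. Cut $w$ off smoothly, so far from $[a,b]$ that $Pw$ is unchanged on $(a,b)$. Then $w\in W^{1,1}(\mathbb R)\subset V$.

For $t\in(a,b)$ with $t-a\le\theta$, we have $Pw(t)\ge Pw_\theta(t)\ge c_0$. At the other points of $(a,b)$, $w$ is maximal, so $Pw(t)\ge\theta^\theta$. Lemma 2 gives $|Gg|\le Cw$. The same argument applies at $b$, and so
$$|Gg(t)|\le C\min(t-a,b-t)^\theta\quad\text{on }(a,b).$$
For small $h>0$, the function $y=Gg(\cdot+h)-Gg$ therefore satisfies $|y|\le Ch^\theta$ off $(a,b-h)$. On that interval, $|Py|\le h\|g'\|_\infty$. Lemma 2 gives $|y|\le Ch^\theta$ a.e. Hence $Gg$ has a Hölder continuous representative on $\mathbb R$. ∎

## 4. Main Results

Let $f,L\in C^1([a,b]\times\mathbb R^2)$. Let $\Omega(t)\subseteq\mathbb R$ be nonempty closed intervals, possibly unbounded, whose endpoints are measurable in $t$. We study the problem
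$$\begin{gathered}J[x,u]=\int_a^bL(t,x(t),u(t))\,dt\longrightarrow\max,\\ Dx=f(\cdot,x,u),\qquad x(a)=x_a,\\ x\in C[a,b],\qquad u\in L^2,\qquad u(t)\in\Omega(t)\ \text{a.e.}\end{gathered} \tag{6}$$
Admissibility includes the integrability of $f(\cdot,x,u)$ and $L(\cdot,x,u)$.

At the optimal pair $(x^*,u^*)$, we assume that there are a constant $K$ and a function $\varrho\in L^r$, $r>1$, such that for a.e. $t$,
$$|f_x(t,x,u^*(t))|\le K,\qquad |L_x(t,x,u^*(t))|\le\varrho(t)\qquad\text{whenever }|x-x^*(t)|\le1. \tag{7}$$
This is automatic when $u^*$ is bounded. A star on a function of $(t,x,u)$ denotes its value along the optimal pair.

### 4.1. The Maximum Principle

**Theorem 1** (Pontryagin maximum principle for (6)). *Let $(x^*,u^*)$ be an optimal pair for (6) that satisfies (7). There are $\lambda_0\in\{0,1\}$ and $\lambda\in L^q$, for some $q>1$, not both zero, such that the following hold for a.e. $t$, with $H(t,x,u)=\lambda_0L(t,x,u)+\lambda(t)f(t,x,u)$:*

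- *the optimality condition*
$$H(t,x^*(t),u^*(t))=\max_{v\in\Omega(t)}H(t,x^*(t),v); \tag{8}$$
- *the adjoint equation and the transversality condition, in the integrated form*
$$\gamma\,\bar I_-\lambda(t)-(1-\gamma)\,\bar I_+\lambda(t)=\int_t^bH_x^*(s)\,ds. \tag{9}$$

*Proof.* Take $p$, $G$ and $B$ from Lemma 4, with $p$ so large that $q=p/(p-1)\le r$. Let $G^*$ and $B^*$ be the adjoints on $L^q$. The space
$$N=\{z\in C[a,b]:z(a)=0,\ (D+B)z=0\}$$
is closed in $C[a,b]$. Fix $\chi\in C^1(\mathbb R)$ with $|\chi|\le1$, $|\chi'|\le1$, and $\chi(y)=y$ for $|y|\le1/2$.

*Step 1: the penalty.* Fix $n\in\mathbb N$. Let $U_n$ be the set of measurable selections $u$ of $\Omega$ such that $|u|+|u^*|\le n$ wherever $u\ne u^*$. Give it the metric $\operatorname{meas}\{u\ne v\}$. It is complete, because a sequence with summable successive distances is eventually constant at almost every point.

On $L^p\times N\times U_n$, with the sum metric and base point $o=(0,0,u^*)$, define
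$$\begin{aligned}F(y,u)&=f(\cdot,x^*+\chi(y),u)-f^*,\\ \Lambda(y,u)&=\int_a^b\big[L(t,x^*+\chi(y),u)-L^*\big]dt,\\ R(y,z,u)&=y-z-G\big(By+F(y,u)\big).\end{aligned}$$
Where two members of $U_n$ differ, both are bounded by $n$. So at these points the values of $f,L,f_x,L_x$ are bounded by a constant $C_n$. Together with (7), this shows that $\Lambda$ and the $L^p$-valued maps $F$ and $R$ are continuous. By dominated convergence, they are Gâteaux differentiable in $y$.

Suppose that $R=0$ at a point close enough to $o$. Then $y=z+G(By+F)$ is continuous, $y(a)=0$, $\|y\|_\infty\le1/2$ and $Dy=F$. Thus $(x^*+y,u)$ is admissible, and $\Lambda\le0$. Consequently, for every $\delta>0$, the function
$$\Phi=\Big(\big[(\delta^2-\Lambda)^+\big]^p+\|R\|_p^p\Big)^{1/p}$$
is positive on a fixed neighbourhood of $o$. Also $\Phi(o)=\delta^2$.

For small $\delta$, let $(y_\delta,z_\delta,u_\delta)$ be the point given by Lemma 1. There $\Phi$ is a differentiable function of $(\Lambda,R)$, with differential $-\mu_\delta\,d\Lambda+\langle\psi_\delta,dR\rangle$, where
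$$\mu_\delta\ge0,\qquad \mu_\delta^q+\|\psi_\delta\|_q^q=1 .$$
Put $\lambda_\delta=G^*\psi_\delta$, $x_\delta=x^*+\chi(y_\delta)$ and $H^\delta=\mu_\delta L+\lambda_\delta f$.

*Step 2: independent variations.* Varying $y$, and then $z$, in the inequality of Lemma 1 gives
$$\big\|\psi_\delta-B^*\lambda_\delta-\chi'(y_\delta)H^\delta_x(\cdot,x_\delta,u_\delta)\big\|_q\le\delta,\qquad |\langle\psi_\delta,z\rangle|\le\delta\|z\|_\infty\quad(z\in N). \tag{10}$$

Now let $v\in U_n$ and $0<s<1$. Write $\Delta f=f(\cdot,x_\delta,v)-f(\cdot,x_\delta,u_\delta)$, and define $\Delta L$ likewise. Both are bounded by $2C_n$. Replace $u_\delta$ by $v$ on the set where the fractional part of $jt$ is less than $s$. The new control lies in $U_n$.

As $j\to\infty$, the indicator of this set tends weak-$*$ to $s$. Hence the increment of $\Lambda$ tends to $s\int\Delta L$. Since $G$ is compact, the increment of $R$ tends in norm to $-sG\Delta f$. The distance moved is at most $sT+o(1)$. Pass to the limit in the inequality of Lemma 1, divide by $s$, and let $s\downarrow0$. This gives
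$$\int_a^b\big[H^\delta(t,x_\delta,v)-H^\delta(t,x_\delta,u_\delta)\big]dt\le\delta T. \tag{11}$$

*Step 3: the multiplier.* Let $\delta\to0$ along a sequence such that $\mu_\delta\to\mu$, $\psi_\delta\rightharpoonup\psi$, $y_\delta\to0$ a.e., and $u_\delta(t)=u^*(t)$ eventually for a.e. $t$. By compactness, $\lambda_\delta\to\lambda=G^*\psi$ in $L^q$. Then (10) and dominated convergence show that $\psi_\delta$ converges in norm as well. With $H=\mu L+\lambda f$, we obtain
$$\psi=B^*\lambda+H_x^*,\qquad \langle\psi,z\rangle=0\quad(z\in N), \tag{12}$$
$$\mu\ge0,\qquad \mu^q+\|\psi\|_q^q=1,\qquad \int_a^b\big[H(t,x^*,v)-H^*\big]dt\le0\quad(v\in U_n). \tag{13}$$

The linear system (12) does not involve $n$. Its solutions $(\mu,\psi)$ form a finite-dimensional space, because $(B^*+f_x^*)G^*$ is compact. The solutions that also satisfy (13) therefore form nonempty compact sets, which decrease with $n$. Choose $(\mu,\psi)$ in all of them.

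If $\mu$ and $\lambda$ both vanished, (12) would give $\psi=0$, contradicting (13). If $\mu=0$, put $\lambda_0=0$. Otherwise, divide $\mu,\psi,\lambda$ by $\mu$ and put $\lambda_0=1$.

*Step 4: the two conditions.* For rational $c$, let $v_c(t)$ be the point of $\Omega(t)$ nearest to $c$. In (13), take $v=v_c$ on the set where $H(t,x^*,v_c)>H^*$ and $|v_c|+|u^*|\le n$, and take $v=u^*$ elsewhere. That set must be null, for every $c$ and $n$. The points $v_c(t)$ are dense in $\Omega(t)$, so (8) follows.

Finally, let $\eta\in C^1[a,b]$ with $\eta(a)=0$. Then $\eta-G(D+B)\eta\in N$, so $\langle\psi,\eta\rangle=\langle\lambda,(D+B)\eta\rangle$. By (12), $\langle\lambda,D\eta\rangle=\langle H_x^*,\eta\rangle$. By (1) and (2), this reads
$$\big\langle\gamma\bar I_-\lambda-(1-\gamma)\bar I_+\lambda,\ \eta'\big\rangle=\Big\langle\int_\cdot^bH_x^*,\ \eta'\Big\rangle .$$
Since $\eta'$ is an arbitrary continuous function, (9) follows. ∎

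### 4.2. Regularity and Normality

The conclusion printed in [3] also says that $\lambda\in L^{\alpha,\beta}$ and $\lambda_0=1$. We now recover these properties for the multiplier $\lambda=G^*\psi$ just constructed.

**Proposition 1.** *If $\gamma>0$, then $\lambda\in L^{\alpha,\beta}$ and $\bar I_-\lambda(b)=0$.*

*Proof.* Fix $0<\varepsilon<\min\{1/p,(1-\alpha)/2\}$, with $\varepsilon\le\theta_0$ if $\gamma<1$. We claim that
$$\|GP\varphi\|_p\le C\|\varphi\|_{L^{1/\varepsilon}(\mathbb R)}\qquad\text{for }\varphi\in C_c^\infty(\mathbb R), \tag{14}$$
where $P\varphi$ is restricted to $(a,b)$. Normalize the norm on the right to $1$. Write $\varphi=\varphi_0+\varphi_1$ with $\varphi_0=\varphi\mathbf 1_{(a,b)}\in V$. On $(a,b)$, Hölder's inequality gives
$$|P\varphi_1|=|\nu^+*\varphi_1|\le C\big[\gamma(t-a)^{-\alpha-\varepsilon}+(1-\gamma)(b-t)^{-\alpha-\varepsilon}\big].$$

If $\gamma=1$, then (1) and (4) give $GP\varphi=\varphi_0+I_+B_0\varphi_0+I_+P\varphi_1$. The last term is $O((t-a)^{-\varepsilon})$, and (14) follows.

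If $\gamma<1$, then $y=GP\varphi-\varphi_0\in V_{(a,b)}$ satisfies $Py=P\varphi_1$ on $(a,b)$. Let $w$ be the sum of $w_{-\varepsilon}$, its reflection $w_{-\varepsilon}(a+b-\cdot)$, and a large constant, cut off far from $[a,b]$. Its Fourier transform is $O(|\xi|^{\varepsilon-1})$, so $w\in V$. By Lemma 3, $|Py|\le CPw$ on $(a,b)$. Lemma 2 gives $|y|\le Cw$, and (14) follows because $w\in L^p$.

Extend $\lambda$ by zero. Since $\langle\lambda,P\varphi\rangle=\langle\psi,GP\varphi\rangle$, estimate (14) shows that the transpose of $P$ sends $\lambda$ into $L^s(\mathbb R)$, where $s=1/(1-\varepsilon)$. This transpose has symbol $1+\bar m$.

The operators $(k*\cdot)'$ and $(\check k*\cdot)'$ have symbols $m_1$ and $-\bar m_1$, where $m_1(\xi)=-\int_0^\infty(1-e^{-i\xi t})k'(t)\,dt$. As in (5), $|m_1|\le C|\xi|^\alpha$. Split the integrals for $m'$ and $m_1'$ at distance $1/|\xi|$ from the origin, and integrate the outer parts by parts. By (3), this gives $|\xi m'|+|\xi m_1'|\le C|\xi|^\alpha$.

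Mikhlin's theorem therefore applies to $m_1/(1+\bar m)$ and $\bar m_1/(1+\bar m)$. Hence $k*\lambda$ and $\check k*\lambda$ belong to $W^{1,s}(\mathbb R)$. Their restrictions are $\bar I_+\lambda$ and $\bar I_-\lambda$, and $\check k*\lambda$ vanishes to the right of $b$. ∎

**Corollary 1** (The conclusion of [3, Theorem 2]). *Under the hypotheses of Theorem 1, suppose that either*

- *$\gamma=1$; or*
- *$0<\gamma<1$, the kernel $k$ is positive and nonincreasing on $(0,T]$, and $K<k(T)$.*

*Then there is $\lambda\in L^{\alpha,\beta}$ such that, with $H=L+\lambda f$, condition (8) holds together with*
$$(1-\gamma)(\bar I_+\lambda)'-\gamma(\bar I_-\lambda)'=H_x^*,\qquad (1-\gamma)\bar I_+\lambda(b)+\gamma\bar I_-\lambda(b)=0. \tag{15}$$

*Proof.* Proposition 1 and (9) give (15), and both boundary terms vanish separately. It remains to show that $\lambda_0=0$ would force $\lambda=0$.

In the first case, (9) and (1) would give $\lambda=I_-(f_x^*\lambda)$. Iterating $j$ times yields $\|\lambda\|_1\le C^j\|\lambda\|_1/\Gamma(j\alpha+1)$, which tends to zero.

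In the second case $\nu^-=0$, so $B$ is the identity. On $(a,b)$,
$$P\mathbf 1_{(a,b)}=1+\gamma k(t-a)+(1-\gamma)k(b-t)\ge1+k(T).$$
Lemma 2 gives $\|Gg\|_\infty\le\|g\|_\infty/(1+k(T))$. By duality and (12),
$$\|\lambda\|_1\le\frac{\|\psi\|_1}{1+k(T)}\le\frac{1+K}{1+k(T)}\|\lambda\|_1,$$
so $\lambda=0$. ∎

For the classical Caputo kernel, the smallness condition is $K<T^{-\alpha}/\Gamma(1-\alpha)$.

### 4.3. Counterexamples to the Printed Statement

Theorem 2 of [3] asserts (8) and (15), with $\lambda_0=1$ and $\lambda\in L^{\alpha,\beta}$, for every optimal pair. Its states range over a class of absolutely continuous functions that contains $0$.

Its proof also uses the condition that the Lipschitz constant of $f$ be smaller than $T^{1-\alpha}/M$, where $M=\sup_{|z|<T^\alpha}|A(z)|$. This condition does not rescue the statement. In all the examples $x_a=0$, and we write $\omega(u)=u^2/(1+u^2)$.

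**Example 1** (Absolutely continuous states). Take any kernel from Definition 1 and any $\gamma\in[0,1]$. For each $j\ge1$, divide $[a,b]$ into equal cells of length $h_j$, chosen so that $3^jh_j^{1-\alpha}\to0$. Let $S_j$ be the union of the initial segments of length $3^{-j}h_j$ of these cells. Then $S=\bigcup_jS_j$ has measure at most $T/2$. Set
$$\Omega(t)=\{0\}\ \text{ on }S,\qquad \Omega(t)=\mathbb R\ \text{ off }S,\qquad f=\kappa\,\omega(u),\qquad L=u,$$
where $\kappa>0$ is as small as we wish. The controls that obey the constraint form a closed linear subspace of $L^2$.

Let $(x,u)$ be admissible with $x$ absolutely continuous. Extend $x'$ by zero and put $g=(\gamma k-(1-\gamma)\check k)*x'$. By (2), $g=\kappa\omega(u)$ on $(a,b)$, so $g=0$ a.e. on $S$. By (3),
$$\|g(\cdot+\sigma)-g\|_{L^1(\mathbb R)}\le\|k(\cdot+\sigma)-k\|_{L^1(\mathbb R)}\|x'\|_1\le C|\sigma|^{1-\alpha}.$$
Summing over the cells $Q$ of length $h_j$, we find
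$$3^{-j}h_j\int_a^b|g|=\sum_Q\int_Q\int_{Q\cap S_j}|g(t)-g(s)|\,ds\,dt\le Ch_j^{2-\alpha}.$$
Letting $j\to\infty$ gives $g=0$ on $(a,b)$, and hence $u=0$.

Thus $(0,0)$ is optimal among absolutely continuous states. However, $u\mapsto u+\lambda\kappa\omega(u)$ has derivative $1$ at $u=0$, whatever $\lambda$ is. So (8) with $\lambda_0=1$ fails on the complement of $S$, which has positive measure. When $\gamma=1$, allowing $\lambda_0=0$ does not help, because (9) forces $\lambda=0$.

**Example 2** (The cost multiplier). Let $\alpha=\beta=1/2$, $\gamma=0$, $a=0$ and $\kappa=\pi/(2\sqrt b)$. Take
$$\bar A(z)=1-\kappa z,\qquad A(z)=\frac1{\sqrt\pi}\sum_{n\ge0}\frac{(\kappa z/\sqrt\pi)^n}{\Gamma((n+1)/2)},$$
so that $k(t)=t^{-1/2}-\kappa$. Let $\Omega(t)=\mathbb R$, $f=-\kappa x+\omega(u)$ and $L=u$. The number $M$ does not depend on $b$, so the smallness condition of [3] holds for large $b$.

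The state equation reduces to
$$-\frac d{dt}\int_t^b(s-t)^{-1/2}\big(x(s)-x(b)\big)ds=\omega(u(t))-\kappa x(b).$$
Applying (1) to the kernels $t^{-1/2}$ and $t^{-1/2}/\pi$, we obtain
$$\pi\big(x(t)-x(b)\big)=\int_t^b(s-t)^{-1/2}\big(\omega(u(s))-\kappa x(b)\big)ds .$$
Both sides are continuous in $t$. At $t=0$ the terms in $x(b)$ cancel, which leaves $\int_0^bs^{-1/2}\omega(u(s))\,ds=0$.

Hence $u=0$ for every admissible pair, and $(0,0)$ is optimal even among continuous states. As in Example 1, condition (8) cannot hold with $\lambda_0=1$.

**Example 3** (Regularity and integrability). Take the classical Caputo kernel, $\Omega(t)=\mathbb R$ and $f=0$. For $\gamma\in\{0,1\}$, the only admissible state is $x=0$. Moreover, (9) and the injectivity of $\bar I_\pm$ exclude $\lambda_0=0$.

If $\gamma=0$ and $L=x$, then (9) says that $\bar I_+\lambda=t-b$. Its only solution is $\lambda(t)=-T\ell(t-a)+\int_0^{t-a}\ell$. Since $k\ell$ is not integrable at $0$, we have $\bar I_-\lambda(t)\to-\infty$ as $t\downarrow a$. Thus $\lambda\notin L^{\alpha,\beta}$.

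If $\gamma=1$ and $L=xu^4$, then any $u^*\in L^2\setminus L^4$ is optimal. Here $H_x^*=(u^*)^4$ is not integrable, so (9) cannot hold.

## 5. Conclusions

The maximum principle of [3] fails as printed. For real-valued analytic kernels of order $0<\alpha<1$ and pointwise control constraints, it holds in the form of Theorem 1: with continuous states, a cost multiplier, and the bounds (7). The proof consists of a linear solvability lemma and one application of Ekeland's principle. The printed conclusion is recovered in the two cases of Corollary 1.

We have not treated complex-valued kernels, or convex constraints in $L^2$ that are not pointwise. It would also be useful to know what regularity of $\Omega$ and $u^*$ allows the competing states to remain absolutely continuous.

## References

1. Fernandez, A.; Özarslan, M.A.; Baleanu, D. On fractional calculus with general analytic kernels. *Appl. Math. Comput.* **2019**, *354*, 248–265.
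2. Malinowska, A.B.; Torres, D.F.M. Fractional calculus of variations for a combined Caputo derivative. *Fract. Calc. Appl. Anal.* **2011**, *14*, 523–537.
3. Ndaïrou, F.; Torres, D.F.M. Optimal control problems involving combined fractional operators with general analytic kernels. *Mathematics* **2021**, *9*, 2355; arXiv:2109.10945.
4. Ndaïrou, F.; Torres, D.F.M. Weak Pontryagin's maximum principle for optimal control problems involving a general analytic kernel. arXiv:2109.02136.
5. Bergounioux, M.; Bourdin, L. Pontryagin maximum principle for general Caputo fractional optimal control problems with Bolza cost and terminal constraints. *ESAIM Control Optim. Calc. Var.* **2020**, *26*, 35.
6. Lin, P.; Yong, J. Controlled singular Volterra integral equations and Pontryagin maximum principle. *SIAM J. Control Optim.* **2020**, *58*, 136–164.
7. Moon, J. Maximum principle for state-constrained optimal control problems of Volterra integral equations having singular and nonsingular kernels. arXiv:2203.05165.
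8. Ekeland, I. On the variational principle. *J. Math. Anal. Appl.* **1974**, *47*, 324–353.
9. Balakrishnan, A.V. On a new computing technique in optimal control. *SIAM J. Control* **1968**, *6*, 149–173.
10. Wang, G.; Wang, L. Maximum principle for optimal control of non-well posed elliptic differential equations. *Nonlinear Anal.* **2003**, *52*, 41–67.
11. Li, X.; Yong, J. *Optimal Control Theory for Infinite Dimensional Systems*; Birkhäuser: Boston, 1995.
12. Hernández-Hernández, M.E.; Kolokoltsov, V.N. On the solution of two-sided fractional ordinary differential equations of Caputo type. arXiv:1701.04912.
13. Felsinger, M.; Kassmann, M.; Voigt, P. The Dirichlet problem for nonlocal operators. *Math. Z.* **2015**, *279*, 779–809.
14. Sato, K. *Lévy Processes and Infinitely Divisible Distributions*; Cambridge University Press: Cambridge, 1999.
15. Grafakos, L. *Classical Fourier Analysis*, 3rd ed.; Springer: New York, 2014.
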